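# Learning Average Rewards without Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning evaluates and improves policies using logged data. For the long-run average reward on a general state space, existing consistency guarantees rely on continuous dynamics, well-specified function classes, or a known logging policy. We determine when these assumptions can be dropped, given stationary data that explore every action. Under uniform ergodicity, a single histogram method consistently evaluates a target policy and learns an optimal one, with no smoothness assumption and no knowledge of any problem constant. Under geometric ergodicity, no estimator is consistent, even when density ratios are bounded and the model is smooth. Both results depend on whether the estimated stationary law can escape into regions of vanishing data mass. We also show that consistency returns given a numerical mixing bound, a numerical density ratio bound, action probabilities logged along a trajectory, or, for continuous dynamics, a Lyapunov function.

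## 1 Introduction

When a decision process has no natural end, a policy is judged by its long-run average reward. This reward must often be estimated from data collected under a different and unknown policy. Liu et al. (2018) proposed reweighting the data until they look stationary under the target policy, and Mousavi et al. (2020) and Zhang et al. (2020) extended the approach to unknown logging policies. Consistency has been established for related methods under continuity of the dynamics (Ormoneit & Glynn, 2002) or correct specification of function classes (Liao et al., 2021; 2022).

Regression needs no such assumptions: one estimator converges for every distribution (Stone, 1977). The analogous question for the average reward has, to our knowledge, remained open. *Do ergodicity and exploration alone permit consistent offline evaluation and control?*

For a fixed horizon $t$, histogram estimates converge by a routine argument. The average reward requires a second limit, $t\to\infty$. The usual analysis multiplies the approximation error by a factor that grows with $t$, and that error can vanish arbitrarily slowly. This analysis therefore justifies no predetermined schedule of horizons.

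We answer the question positively under uniform ergodicity, for both evaluation and control, and negatively under geometric ergodicity. The table records when a consistent evaluation method exists.

| Information about the target chain | Trajectory, logging policy known | Trajectory, logging policy unknown | Independent transitions, either case |
|---|---|---|---|
| Uniformly ergodic, constants unknown | yes | **yes** | **yes** |
| Geometrically ergodic with bounded density ratio, constants unknown | yes | **no** | **no** |
| Numerical bound on mixing rate or density ratio | yes | yes | yes |

Section 2 formalizes the problem. Section 3.1 defines the estimator, and Section 3.2 proves its consistency through a bound on state aggregation error that does not grow with the horizon. Section 3.3 gives the impossibility result, and Section 3.4 identifies side information that overcomes it. Section 4 discusses related and future work. All proofs are in the appendix.

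**Notation** We write $\mu(f)=\int f\,d\mu$, $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$, and $\operatorname{osc}f=\sup f-\inf f$. A Markov kernel $K$ acts on functions as $Kf$ and on measures as $\mu K$. The $j$-fold composition of a function $\omega$ is $\omega^{\circ j}$, and $\mathbb T=\mathbb R/\mathbb Z$. Consistency always means convergence in probability.

## 2 Learning from logged transitions

Consider a standard Borel state space $\mathcal S$ and a finite action set $\mathcal A$. Each pair $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ produces a reward $R\in[0,1]$ with mean $r(x)$ and a next state $S'$. A stationary policy $e(a\mid s)$ induces the kernel
$$K_ef(x)=\mathbb E\Big[\sum_{a'}e(a'\mid S')f(S',a')\,\Big|\,x\Big].$$

The data come from a *behavior policy* $b\ge\eta$, for some unknown $\eta>0$, and an invariant law $\zeta=\nu\otimes b$ of $K_b$. We observe $Z_i=(X_i,R_i,S_i')$ for $0\le i<n$, where $X_i=(S_i,A_i)\sim\zeta$. These observations form either a stationary *trajectory*, with $S_i'=S_{i+1}$, or a sample of *independent transitions*. Since $\zeta K_e=\nu\otimes e$, every policy satisfies the *one-step coverage* inequality
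$$\zeta K_e\le C\zeta,\qquad C=1/\eta. \tag{1}$$

For the target policy $e$, we assume that $K_e$ has an invariant law $\pi_e$ with
$$d_e(t):=\int\|K_e^t(x,\cdot)-\pi_e\|\,\zeta(dx)\to0,$$
and we assume the same for $b$, with $\pi_b=\zeta$. By (1), $\pi_e\ll\zeta$. The *average reward* is $\rho(e)=\pi_e(r)$, and the *concentrability* is $\kappa_e=\|d\pi_e/d\zeta\|_\infty$, which may be infinite.

The kernel $K_e$ is *uniformly ergodic* if its mixing time
$$\tau_e=\inf\Big\{t\ge1:\sup_{x,x'}\|K_e^t(x,\cdot)-K_e^t(x',\cdot)\|\le\tfrac12\Big\}$$
is finite. In that case $\pi_e$ exists and is unique, and
$$\operatorname{osc}K_e^tf\le2^{-\lfloor t/\tau_e\rfloor}\operatorname{osc}f. \tag{2}$$
The kernel is *geometrically ergodic* if $\|K_e^t(x,\cdot)-\pi_e\|\le W(x)\theta^t$ for some $\theta<1$ and some finite-valued $W\in L^1(\zeta)$. Stable queues and autoregressions typically have only this weaker property.

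We seek a method that *(i)* converges for arbitrary measurable rewards and dynamics, *(ii)* does not use $b$, and *(iii)* needs no bound on $C$, $\kappa_e$, or the mixing rate.

## 3 Consistency for the average reward

### 3.1 Constructing an estimator

Fix nested finite partitions $\mathcal P_n$ of $\mathcal S$ that generate its $\sigma$-algebra and have at most $n^{1/4}$ members. A *cell* is a set $c=D\times\{a\}$ with $D\in\mathcal P_n$. A policy is *tabular* if it is constant on each $D$. Define
$$\hat\zeta(c)=\frac1n\sum_i1_c(X_i),\qquad \hat R(c)=\frac1n\sum_i1_c(X_i)R_i,$$
$$\hat\Gamma_e(c,c')=\frac1n\sum_i1_c(X_i)\sum_ae(a\mid S_i')1_{c'}(S_i',a).$$
Let $\hat K_e(c,c')=\hat\Gamma_e(c,c')/\hat\zeta(c)$ and $\hat r(c)=\hat R(c)/\hat\zeta(c)$. An unvisited cell is made absorbing, with reward zero. With $\hat\rho_t(e)=\hat\zeta\hat K_e^t\hat r$, our estimator is
$$\hat J_n(e)=(1-\gamma_n)\sum_{t\ge0}\gamma_n^t\,\hat\rho_{t+1}(e),\qquad \gamma_n=\max\{\tfrac12,\,1-(\log n)^{-1/2}\}.$$

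For control, let $\hat e_n$ be a deterministic maximizer of $\hat J_n$ over tabular policies. Such a maximizer is found by solving a finite discounted decision problem.

Replacing $\hat\zeta,\hat R,\hat\Gamma_e$ by their expectations $\zeta,\bar R,\bar\Gamma_e$ defines the population quantities $\bar K_e,\bar r,\bar\rho_t(e)$, and $J_n(e)$. Cells with $\zeta(c)=0$ are almost surely never reached, by (1), and we ignore them.

**Proposition 1** (Sampling error vanishes). *For fixed $e$ and $t$, $\hat\rho_t(e)\to\zeta(K_e^tr)$ in probability. If some policy has finite mixing time, then $\hat J_n(e)-J_n(e)\to0$ in probability for each fixed $e$, and also uniformly over tabular policies.*

The proof is in Appendix A. The main difficulty lies in comparing $J_n(e)$ with $\rho(e)$.

### 3.2 Upper bounding the aggregation error

Let $K$ be a kernel with $\zeta K\le C\zeta$, and let $L$ be its action on densities, so that $(u\zeta)K=(Lu)\zeta$. Let $\Pi$ be conditional expectation under $\zeta$ given a finite partition of $\mathcal X$. The *aggregated occupancy measure* is
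$$\mu=w\zeta,\qquad w=(1-\gamma)\sum_{t\ge0}\gamma^t(\Pi L)^{t+1}1. \tag{3}$$
For $K=K_e$, $\gamma=\gamma_n$, and the projection $\Pi_n$ onto our cells, $J_n(e)=\mu(r)$.

The projection forgets where a state lies within its cell. It can therefore create traps that the true chain does not have, and $\Pi L$ need not inherit the mixing time of $L$. The next theorem shows that $\mu$ nevertheless cannot concentrate on sets of small data mass.

**Theorem 2** (Aggregated mass does not escape). *For every $C\ge1$ and integer $\tau\ge1$, there are nondecreasing functions $\omega,\chi:[0,\infty)\to[0,\infty)$, both tending to zero at zero, with the following property. Suppose that $\zeta K\le C\zeta$ and that $K$ has mixing time at most $\tau$. Then, for every finite partition, every $\gamma\in[\frac12,1)$, and every measurable $f:\mathcal X\to[0,1]$,*

*(a) $\mu(Kf)\le\omega(\mu(f))$;*

*(b) $\mu(f)\le\chi(\zeta(f))$;*

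*(c) $|\mu(f-Kf)|\le1-\gamma+\chi\big(C\,\zeta(|f-\Pi f|)\big)$.*

The proof in Appendix B tracks entropy relative to $\zeta$. A true step adds at most $\log C$ to this entropy, so in equilibrium the projection removes at most $\log C$. Consequently, events that are rare under $\mu$ remain rare for any fixed number of true steps. A trap of the aggregated chain would then also hold the true chain for $\tau$ steps, contradicting its mixing.

Applying (c) to the solution of the Poisson equation gives our first main result.

**Theorem 3** (Uniform ergodicity suffices for evaluation). *If $\tau_e<\infty$, then $\hat J_n(e)\to\rho(e)$ in probability under either sampling scheme.*

The short proof is in Appendix C. Concentrability need not be finite.

Control is harder because the learned policy can exploit errors in the aggregated model. Part (a) transfers near-optimality from that model to the true one.

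**Theorem 4** (Uniform ergodicity suffices for control). *If $\sup_e\tau_e<\infty$, where $e$ ranges over stationary policies, then $\rho(\hat e_n)\to\rho^*:=\sup_e\rho(e)$ in probability under either sampling scheme.*

The proof is in Appendix D.

### 3.3 Lower bounding the error of every estimator

Geometric ergodicity allows the mixing time to grow with the starting state. This is enough to defeat every estimator, including randomized ones.

**Theorem 5** (Evaluation fails under geometric ergodicity). *Fix $\epsilon>0$ and consider either (a) a trajectory with unknown behavior policy, or (b) independent transitions with known behavior policy. There is a family of models on $\mathcal S=\mathbb N_0\times\mathbb T$, with a common target policy and a common deterministic reward function, on which no estimator of $\rho(e)$ is consistent.*

*In every model, $b\ge\frac14$, $\kappa_e<\infty$, and both $K_b$ and $K_e$ are geometrically ergodic. The behavior policy and transition density are real analytic in the circle coordinates.*

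*More precisely, the family consists of "decoys" and "hard models". The hard models have $\kappa_e\le8$, common ergodicity constants $W,\theta$, and $\rho(e)\ge1-\epsilon$. Any estimator that is consistent on all decoys converges in probability to $0$, along a subsequence, in some hard model.*

The proof in Appendix E uses a stable queue whose parameters oscillate rapidly on distant blocks of levels. Until the oscillation is resolved, the target policy appears to trap the queue in such a block. A consistent estimator must eventually accept this appearance, because a decoy model really has that trap. The hard model repeats the illusion infinitely often.

### 3.4 Restoring consistency with side information

The constants of the decoys in Theorem 5 are finite but unbounded over the family. Knowing either constant removes the obstruction.

**Proposition 6** (One piece of side information suffices). *Under the assumptions of Section 2, $\rho(e)$ can be estimated consistently if the learner is given any one of the following:*

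*(a) a positive sequence $\delta_t\downarrow0$ with $d_e(t)\le\delta_t$;*

*(b) a finite number $\kappa\ge\kappa_e$;*

*(c) the behavior policy, provided that the data form a trajectory.*

The proof is in Appendix F. Part (a) uses the selection rule of Lepski (1990). Part (c) uses the estimator of Hu & Wager (2023) and is included to complete the table.

When the dynamics are continuous, a Lyapunov function can replace numerical constants. Let $\mathcal S\subseteq\mathbb R^d$ be closed, let $V:\mathcal S\to\mathbb R$ be measurable, and let $\Phi$ be a feature map of the kernel
$$k\big((s,a),(s',a')\big)=1\{a=a'\}\exp(-|s-s'|^2)+V(s)V(s').$$
Set $\Delta_i=\sum_ae(a\mid S_i')\Phi(S_i',a)-\Phi(X_i)$. Let $\hat w$ minimize the norm of $n^{-1}\sum_iw(X_i)\Delta_i$ over functions that are constant on cells and satisfy $0\le w\le n^{1/4}$ and $n^{-1}\sum_iw(X_i)=1$. This is the stationarity loss of Mousavi et al. (2020) with one added feature.

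**Theorem 7** (A Lyapunov feature restores consistency). *Suppose that $r$ is continuous, that $K_e$ preserves bounded continuous functions, and that $\pi_e$ is its only invariant law. Suppose that $V(S')-V(S)$ is square integrable when $X\sim\zeta$ and integrable when $X\sim\pi_e$. If the drift $K_eV-V$ is continuous and bounded above by a negative constant outside a compact set, then*
$$\frac1n\sum_i\hat w(X_i)R_i\to\rho(e)\quad\text{in probability.}$$

The proof is in Appendix G. It borrows from Gorham & Mackey (2017) the idea of enforcing tightness by choosing a kernel whose test functions witness the inward drift.

The drift must hold over a single step. With $V$ equal to the queue level, all models in Theorem 5(a) satisfy the other hypotheses and have $K_e^9V-V\le-0.1$ outside a compact set.

## 4 Related and future work

For finite state spaces, plug-in methods need no prior knowledge of mixing parameters (Zurek & Chen, 2025). On general spaces, Ormoneit & Glynn (2002) and Kara & Yüksel (2023) use continuity of the transition law. Liao et al. (2021; 2022) and Lee & Ryu (2025) place realizability or completeness conditions on function classes. These works obtain rates or approximation bounds under their assumptions, whereas Theorems 3 and 4 give consistency for arbitrary measurable dynamics.

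The operator $\Pi L$ is the discretization of Ulam (1960). Van Roy (2006) showed that aggregation with fixed weights can behave poorly as the discount tends to one, and obtained horizon-free bounds when the weights are the invariant law of the resulting policy. Theorem 2 gives a horizon-free bound for off-policy weights satisfying (1).

Our lower bounds combine three earlier ideas. Robins & Ritov (1997) showed that fine-scale dependence between propensities and outcomes acts like confounding. Foster et al. (2022) used hidden subsets of states to prove offline lower bounds, and Jia et al. (2024) related such bounds to aggregation and trajectory data. Diagonal arguments against universal consistency appear in Adams & Nobel (1998), among others. The cited offline lower bounds concern worst-case sample size, with the hard model allowed to depend on that size. Theorem 5 gives failure in one fixed model as the sample grows.

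Condition (1) is related to the pushforward concentrability of Xie & Jiang (2021). Many analyses instead allow an arbitrary data law $\zeta$ and assume only $\kappa_e<\infty$. Our last result, proved in Appendix H, shows that this cannot replace (1) in Theorem 3.

**Theorem 8** (Concentrability cannot replace one-step coverage). *There is a family of single-action models, observed through independent transitions from a common nonstationary law $\zeta$, on which no estimator of the average reward is consistent. Every model in the family is uniformly ergodic, has finite concentrability, and satisfies $\zeta K\ll\zeta$.*

Two questions remain. Our modulus $\chi$ decays at an iterated-logarithmic rate, and we do not know the optimal one. We also have not characterized control when only some policies mix.

## A Proof of Proposition 1: Sampling error vanishes

For trajectory data, extend the process to negative times by stationarity. Let $\mathcal G_i$ be its history up to and including $X_i$, so that $Z_i$ is $\mathcal G_{i+1}$-measurable.

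Take functions $f_1,\dots,f_M\ge0$ with $\sum_lf_l\le1$. For fixed $l$ and $t$, the variables $f_l(Z_i)-\mathbb E[f_l(Z_i)\mid\mathcal G_{i-t}]$ have second moment at most $\mathbb Ef_l(Z_0)$. They are orthogonal when their indices differ by more than $t$. Cauchy–Schwarz over $l$ and the definition of $d_b$ give
$$\mathbb E\sum_l\Big|\frac1n\sum_if_l(Z_i)-\mathbb Ef_l(Z_0)\Big|\le\sqrt{\frac{(2t+1)M}{n}}+2d_b(t).$$
The same bound holds for independent transitions. Hence
$$\varepsilon_n:=\sum_{c,c'}|\hat\Gamma_e(c,c')-\bar\Gamma_e(c,c')|+\sum_c|\hat R(c)-\bar R(c)|$$
satisfies, for every $t$,
$$\mathbb E\varepsilon_n\le2|\mathcal A|n^{-1/4}\sqrt{2t+1}+4d_b(t). \tag{4}$$
In particular, $\varepsilon_n\to0$ in probability. The variable $\varepsilon_n$ is the same for all tabular $e$, since the error at $(c,D\times\{a\})$ is $e(a\mid D)$ times a quantity that does not depend on $e$ or $a$.

Summing over $c'$ gives $\sum_c|\hat\zeta(c)-\zeta(c)|\le\varepsilon_n$. It follows that
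$$\sum_{c,c'}\zeta(c)|\hat K_e(c,c')-\bar K_e(c,c')|\le2\varepsilon_n,\qquad\sum_c\zeta(c)|\hat r(c)-\bar r(c)|\le2\varepsilon_n.$$
By (1), $\zeta\bar K_e^j\le C^j\zeta$ on cells. The identity $\hat K_e^t-\bar K_e^t=\sum_{j<t}\bar K_e^j(\hat K_e-\bar K_e)\hat K_e^{t-1-j}$ then yields
$$|\hat\rho_t(e)-\bar\rho_t(e)|\le3(t+1)C^t\varepsilon_n. \tag{5}$$

The operators $\Pi_n$ and $L$ are contractions of $L^1(\zeta)$, and $\Pi_nf\to f$ in $L^1(\zeta)$ by martingale convergence. Thus $\bar\rho_t(e)=\zeta\big(r\,(\Pi_nL)^t1\big)\to\zeta(K_e^tr)$, which proves the first claim.

Now suppose that a policy $e_0$ has mixing time $\tau<\infty$. Since $K_b\ge\eta K_{e_0}$, any two rows of $K_b^\tau$ are within total variation distance $1-\eta^\tau/2$. So $d_b(t)$ decays geometrically, and (4) with $t=\lceil\log^2n\rceil$ gives $\mathbb E\varepsilon_n=O(n^{-1/5})$. With $T=\lceil(\log n)^{3/4}\rceil$, inequality (5) gives
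$$|\hat J_n(e)-J_n(e)|\le\gamma_n^T+3(T+1)C^T\varepsilon_n.$$
The right side tends to zero in probability, because $\gamma_n^T\to0$ and $C^T=n^{o(1)}$. ∎

## B Proof of Theorem 2: Aggregated mass does not escape

Put $\tilde w=1-\gamma+\gamma w$. By (3), $w=\Pi L\tilde w$. Hence every $f$ that is constant on cells satisfies
$$\mu(f)=(1-\gamma)\zeta(Kf)+\gamma\mu(Kf). \tag{6}$$

**Step 1: Rare events remain rare.** For a bounded probability density $u$, let $H(u)=\zeta(u\log u)\ge0$. Both $w$ and $\tilde w$ are bounded, since the partition is finite. The data processing inequality and $L1\le C$ give
$$H(Lu)=\mathrm{KL}\big((u\zeta)K\,\big\|\,\zeta K\big)+\zeta\big(Lu\,\log L1\big)\le H(u)+\log C.$$
Convexity gives $H(\tilde w)\le\gamma H(w)\le H(w)$. Since $\log w$ is constant on cells and $\Pi L\tilde w=w$,
$$\mathrm{KL}\big((L\tilde w)\zeta\,\big\|\,\mu\big)=H(L\tilde w)-H(w)\le\log C.$$

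For $0\le f\le1$ and $\theta>0$, the variational formula for relative entropy now gives
$$\theta\,\zeta(fL\tilde w)\le\log C+\log\mu(\exp(\theta f))\le\log C+\exp(\theta)\mu(f).$$
Moreover, $\mu(Kf)=\zeta(fLw)\le2\zeta(fL\tilde w)$, because $w\le2\tilde w$. This proves (a) with
$$\omega(x)=\inf_{\theta>0}\frac{2(\log C+x\exp\theta)}{\theta}.$$
This function is nondecreasing and tends to zero at zero. Iterating (a) gives $\mu(K^jf)\le\omega^{\circ j}(\mu(f))$.

**Step 2: A high-density set is almost invariant.** Fix an integer $N\ge4C^\tau$. By the pigeonhole principle, some $l\in\{1,\dots,N\}$ has $\mu(N^l<w\le N^{l+1})\le1/N$.

The set $E=\{w>N^{l+1}\}$ is a union of cells, and $\zeta(E)\le N^{-l-1}$. The flow into $E$ satisfies
$$\mu(1_{E^c}K1_E)\le N^l\zeta(K1_E)+\frac1N\le\frac{C+1}{N}.$$
By (6), the flow out of $E$ exceeds the flow in by
$$\mu(1_EK1_{E^c})-\mu(1_{E^c}K1_E)=\mu(E)-\mu(K1_E)\le(1-\gamma)\zeta(K1_E)\le\frac CN.$$
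Let $g=|K1_E-1_E|$. Then $\mu(g)$ is the sum of the two flows, so $\mu(g)\le5C/N$.

**Step 3: The true chain leaves this set.** The mixing assumption gives, for every $x$,
$$K^\tau1_E(x)\le\zeta(K^\tau1_E)+\tfrac12\le C^\tau/N+\tfrac12\le\tfrac34.$$
Therefore
$$\tfrac141_E\le|K^\tau1_E-1_E|\le\sum_{j<\tau}K^jg.$$
Integrating against $\mu$ and using Step 1, we obtain
$$\mu(w>N^{N+1})\le\mu(E)\le\Psi(N):=4\sum_{j<\tau}\omega^{\circ j}(5C/N).$$
Since $\Psi(N)\to0$, part (b) holds with $\chi(x)=\inf_{N\ge4C^\tau}\{N^{N+1}x+\Psi(N)\}$.

**Step 4: Approximate invariance.** Since $w$ is constant on cells, $\mu(f)=\mu(\Pi f)$. Thus
$$|\mu(f-Kf)|\le|\mu(\Pi f-K\Pi f)|+\mu(K|f-\Pi f|).$$
The first term is at most $1-\gamma$ by (6). The second is at most $\chi(C\zeta(|f-\Pi f|))$ by (b) and $\zeta K\le C\zeta$. This proves (c). ∎

## C Proof of Theorem 3: Uniform ergodicity suffices for evaluation

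Write $\tau=\tau_e$. By (2), the series $h=\sum_{t\ge0}(K_e^tr-\rho(e))$ converges uniformly, $\operatorname{osc}h\le2\tau$, and $h-K_eh=r-\rho(e)$. Theorem 2(c), applied to $(h-\inf h)/(2\tau)$, gives
$$|J_n(e)-\rho(e)|\le2\tau\Big[1-\gamma_n+\chi\Big(\frac C{2\tau}\,\zeta(|h-\Pi_nh|)\Big)\Big]\to0.$$
Proposition 1 completes the proof. ∎

## D Proof of Theorem 4: Uniform ergodicity suffices for control

Let $\tau=\sup_e\tau_e$. For any sequence of policies $e_n$, let $\mu_n$ be the measure (3) built from $K_{e_n}$, $\Pi_n$, and $\gamma_n$. Theorem 2(c) implies that
$$\mu_n(f-K_{e_n}f)\to0\quad\text{for every fixed bounded measurable }f. \tag{7}$$

**Step 1: The aggregated optimum is large enough.** Fix a policy $e$, with Poisson solution $h$ as in Appendix C. Let $e_n(a\mid\cdot)$ be the conditional expectation of $e(a\mid\cdot)$ given $\mathcal P_n$ under $\nu$.

Martingale convergence gives $\zeta(|K_{e_n}h-K_eh|)\to0$. These functions are uniformly bounded, so Theorem 2(b) gives the same limit under $\mu_n$. Together with (7), this shows that
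$$J_n(e_n)-\rho(e)=\mu_n(h-K_{e_n}h)+\mu_n(K_{e_n}h-K_eh)\to0.$$
As $e$ was arbitrary, the maximum of $J_n$ over tabular policies has lower limit at least $\rho^*$. By Proposition 1, $(\rho^*-J_n(\hat e_n))_+\to0$ in probability.

By passing to almost surely convergent subsequences, it now suffices to prove a deterministic claim: if $\liminf_nJ_n(e_n)\ge\rho^*$, then $\rho(e_n)\to\rho^*$.

**Step 2: A nonnegative measure of suboptimality.** Fix $\beta\in(0,1)$. Let $q$ be the optimal $\beta$-discounted action-value function of the true model, and let $e_\beta$ be a greedy policy for $q$. Put $v(s,a)=\max_{a'}q(s,a')$.

Since $v$ does not depend on the action, $q=r+\beta K_ev$ for every policy $e$. Also $q=\sum_t\beta^tK_{e_\beta}^tr$, so (2) gives $\operatorname{osc}v\le\operatorname{osc}q\le2\tau$. The gap $g=v-q$ thus takes values in $[0,2\tau]$. For every probability measure $m$ and policy $e$,
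$$m(g)=(1-\beta)m(v)-m(r)+\beta\,m(v-K_ev). \tag{8}$$

Taking $m=\pi_e$ gives $\rho(e)\le(1-\beta)\pi_e(v)$, with equality for $e=e_\beta$. Hence $(1-\beta)\inf v\le\rho^*\le(1-\beta)\sup v$. With $\delta=2\tau(1-\beta)$, we conclude that
$$|(1-\beta)v-\rho^*|\le\delta,\qquad\rho^*-\rho(e)\le\pi_e(g)+\delta\quad\text{for every }e. \tag{9}$$

**Step 3: Transfer to the true chain.** Suppose that $\liminf_n\mu_n(r)\ge\rho^*$. Apply (8) with $m=\mu_n$ and $e=e_n$. By (7) and (9), $\mu_n(g)\le2\delta$ for all large $n$. Theorem 2(a) then gives, for every $t$,
$$\mu_n(K_{e_n}^tg)\le2\tau\,\omega^{\circ t}\big(2(1-\beta)\big).$$
By (2), $\pi_{e_n}(g)\le\mu_n(K_{e_n}^tg)+2\tau\,2^{-\lfloor t/\tau\rfloor}$. Combining these bounds with (9),
$$\limsup_n\big(\rho^*-\rho(e_n)\big)\le2\tau\Big[1-\beta+\omega^{\circ t}\big(2(1-\beta)\big)+2^{-\lfloor t/\tau\rfloor}\Big].$$
Let $\beta\to1$ and then $t\to\infty$. ∎

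## E Proof of Theorem 5: Evaluation fails under geometric ergodicity

We index models $M(\sigma)$ by finite or infinite lists $\sigma=((J_1,m_1),(J_2,m_2),\dots)$ of pairs of positive integers with $J_{j+1}\ge3J_j$. Each pair specifies the location and frequency of a *block*. These are the hard models. A decoy $M(\sigma,(J,\infty))$ appends to a finite list one block in which the oscillation has been averaged out.

**Lemma 9** (Repeated illusions defeat consistency). *Suppose that the following conditions hold.*

1. *For every finite $\sigma$, admissible $J$, and bounded measurable function of $n$ observations, its expectation under $M(\sigma,(J,m))$ converges to its expectation under $M(\sigma,(J,\infty))$ as $m\to\infty$.*
2. *Extending $\sigma$ by blocks with locations at least $J$ changes the law of $n$ observations by at most $2n\lambda^J$ in total variation, for a fixed $\lambda<1$.*
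3. *All hard models have the same average reward $\rho_0>0$, while that of $M(\sigma,(J,\infty))$ tends to zero as $J\to\infty$.*

*Then every estimator $T_n$ that is consistent on the decoys satisfies $T_{n_j}\to0$ in probability in some hard model, for some $n_j\to\infty$.*

**Proof** Set $n_0=0$. Given the first $j-1$ blocks, make three choices in order.

- Choose $J_j$ so large that $2n_{j-1}\lambda^{J_j}\le1/j$ and the associated decoy has average reward at most $1/j$.
- By consistency, choose $n_j>n_{j-1}$ such that $\mathbb P(|T_{n_j}|>2/j)\le1/j$ in that decoy.
- By condition 1, choose $m_j$ such that this probability is at most $2/j$ when $(J_j,m_j)$ replaces $(J_j,\infty)$.

For a randomized estimator, condition 1 is applied to the conditional probability of the event given the data. By condition 2, the probability is at most $3/j$ in the model defined by the whole infinite list. ∎

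### E.1 The models

A state $s=(z,\xi)$ consists of a *level* $z\in\mathbb N_0$ and a *phase* $\xi\in\mathbb T$. The next level is $z+1$ with probability $u(s,a)$ and $\max(z-1,0)$ otherwise.

Let $\lambda=9/11$ and $\nu(z,d\xi)=(1-\lambda)\lambda^zd\xi$. The reward is $1\{z<z_0\}$, where $\lambda^{z_0}\le\epsilon$ and $z_0\ge1$.

A block $(J,m)$ occupies the levels $J\le z<3J$. Put $\varphi(z,\xi)=\cos(2\pi m\xi)$ on a block of finite frequency $m$, and $\varphi=0$ elsewhere. Outside all blocks, $u=0.45$.

*Setting (a).* The actions are $a\in\{-1,1\}$, and the target policy plays $1$. The next phase is uniform, and $b(a\mid s)=\frac12+\frac a4\varphi(s)$. We set
$$u=0.45+0.4\,\varphi(s)\ \text{ on finite-frequency blocks},\qquad u=0.45+0.1\,a\ \text{ on a decoy block}.$$

*Setting (b).* The actions are $(a_1,a_2)\in\{-1,1\}^2$. The behavior policy is uniform, and the target policy plays $(1,1)$. On every block,
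$$u=0.45+0.1\,a_1+0.2\,\varphi(s).$$
Given the next level $z'$, the next phase has density $1-a_2\varphi(z',\xi')$.

### E.2 Ergodicity, coverage, and value

Under either policy, from time 2 onward, the law of the phase and action given the history of levels depends only on the current level. The levels therefore form a birth–death chain.

Under $b$, the phase is uniform and the upward probability is $0.45$ at every level. So $\nu\otimes b$ is invariant in every model.

Under $e$, the upward probability is $0.55$ on a decoy block and $0.45$ everywhere else. In setting (b), this uses the phase density $1-\varphi$, under which $\varphi$ has mean $-\frac12$ on a finite-frequency block.

Each level chain $P$ is irreducible and aperiodic. The function $W(z)=\lambda^{-z/2}$ satisfies $PW=\sqrt{0.99}\,W$ outside a finite set. For such chains, the geometric drift theorem gives $\|P^t(z,\cdot)-\pi\|\le BW(z)\theta^t$ for some $B<\infty$ and $\theta<1$, where $\pi$ is the invariant law (Meyn & Tweedie, 2009, Theorem 15.0.1). Since $\nu(W)<\infty$, both $K_b$ and $K_e$ are geometrically ergodic.

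All hard models share one level chain, so they share these constants. They have $\rho(e)=1-\lambda^{z_0}$. Their stationary phase densities are at most $2$, and $b\ge\frac14$, so $\kappa_e\le8$.

In a decoy at location $J$, let $u_z$ be the upward probability under $e$. Detailed balance reads $\pi(z+1)/\pi(z)=u_z/(1-u_{z+1})$. It gives
$$\pi(J)=\lambda^{J-1}\pi(0),\qquad\pi(3J-1)=\lambda^{-J}\pi(0).$$
Thus $\pi(0)\le\lambda^J$, and $\rho(e)\le z_0\lambda^J$ once $J\ge z_0$. The ratio $\pi(z)/\nu(z)$ is constant for $z\ge3J$, so $\kappa_e<\infty$. This verifies condition 3 and the stated properties of the family.

### E.3 Indistinguishability

Adding blocks at locations at least $J$ leaves the likelihood unchanged on samples whose levels are all below $J$. There are at most $2n$ observed states, each with law $\nu$, so condition 2 holds.

For condition 1, we use Fejér's lemma: for $F\in L^1(\mathbb T^N)$ and $G\in L^\infty(\mathbb T^N)$,
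$$\int F(\xi)G(m\xi)\,d\xi\to\int F\int G\qquad\text{as }m\to\infty\text{ through the integers}. \tag{10}$$
Indeed, equality holds for large $m$ when $F$ is a trigonometric polynomial, and such polynomials are dense in $L^1$.

Fix all observed levels and actions. The likelihood is a product of bounded factors, each depending on one phase, and *each phase occurs in at most one factor*. In setting (a), the factor for $\xi_i$ is the joint probability of the action and the level move at time $i$. In setting (b), each independent transition has one factor for its level move and one for its new phase.

By (10), the factors belonging to the last block can be replaced in the limit by their averages. In setting (a), the average for action $a$ and an upward move is
$$\int_0^1\Big(\frac12+\frac a4\cos2\pi\xi\Big)\big(0.45+0.4\cos2\pi\xi\big)\,d\xi=\frac12(0.45+0.1a).$$
The average probability of the action itself is $\frac12$. In setting (b), averaging sets $\varphi$ to zero in each factor. In both settings the result is the decoy likelihood.

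The probability of each pattern of levels and actions does not depend on $m$. We may therefore sum over patterns by dominated convergence, which proves condition 1. Lemma 9 gives the theorem. ∎

## F Proof of Proposition 6: One piece of side information suffices

**(a)** Write $\hat\rho_t=\hat\rho_t(e)$. Let $\hat t$ be the largest $t\in\{1,\dots,n\}$ such that $|\hat\rho_t-\hat\rho_j|\le3\delta_j$ for all $1\le j\le t$. Return $\hat\rho_{\hat t}$.

By Proposition 1, each $\hat\rho_j$ converges to a number within $\delta_j$ of $\rho(e)$. Thus any fixed $t$ satisfies the selection condition with probability tending to one. On that event $\hat t\ge t$, so
$$|\hat\rho_{\hat t}-\rho(e)|\le3\delta_t+|\hat\rho_t-\rho(e)|\le4\delta_t+o_{\mathbb P}(1).$$
Let $t\to\infty$.

**(b)** Among functions $0\le w\le\kappa$ that are constant on cells, let $\hat w$ minimize
$$\sum_{c'}\Big|\sum_cw(c)\hat\Gamma_e(c,c')-w(c')\hat\zeta(c')\Big|+\Big|\sum_cw(c)\hat\zeta(c)-1\Big|.$$
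Return $\sum_c\hat w(c)\hat R(c)$, which is within $\kappa\varepsilon_n$ of $\zeta(\hat wr)$.

The objective is uniformly within $3\kappa\varepsilon_n$ of
$$\ell_n(w)=\zeta(|\Pi_nLw-w|)+|\zeta(w)-1|.$$
For $w^*=d\pi_e/d\zeta$, we have $\ell_n(\Pi_nw^*)\le\zeta(|\Pi_nw^*-w^*|)\to0$. Hence $\ell_n(\hat w)\to0$ in probability. For fixed $0\le f\le1$, it follows that
$$|\zeta(\hat w(K_ef-f))|\le\ell_n(\hat w)+C\kappa\,\zeta(|f-\Pi_nf|)\to0.$$
Apply this to $f=K_e^jr$ for $j<t$ and sum. The result is $|\zeta(\hat wr)-\rho(e)|\le\kappa\,d_e(t)+o_{\mathbb P}(1)$. Let $t\to\infty$.

**(c)** Average the variables
$$U_i=R_{i+t}\prod_{j=1}^t\frac{e(A_{i+j}\mid S_{i+j})}{b(A_{i+j}\mid S_{i+j})},\qquad0\le i<n-t.$$
They lie in $[0,C^t]$ and satisfy $\mathbb E[U_i\mid\mathcal G_i]=K_e^tr(X_i)$. After this conditional centering, they are orthogonal at index distance greater than $t$. The mean absolute error is therefore at most
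$$C^t\sqrt{(2t+1)/(n-t)}+d_e(t).$$
This tends to zero for $t=\lceil\sqrt{\log n}\rceil$. ∎

## G Proof of Theorem 7: A Lyapunov feature restores consistency

Take $\Phi(x)=(k_0(x,\cdot),V(s))\in\mathcal H=\mathcal H_0\oplus\mathbb R$, where $k_0$ is the Gaussian term of $k$ and $\mathcal H_0$ is its reproducing kernel Hilbert space. Let
$$\psi(x)=\mathbb E[\Delta_i\mid X_i=x],\qquad D=K_eV-V,\qquad\hat\mu_n=\frac1n\sum_i\hat w(X_i)\delta_{X_i}.$$

Under $\pi_e$, the increment of each truncation of $V$ has mean zero and is dominated by $|V(S')-V(S)|$. Thus $\pi_e(D)=0$. Invariance then gives $\pi_e(\psi)=0$, and $\|\psi\|_{\mathcal H}\le2+|D|$ is integrable under both $\pi_e$ and $\zeta$.

**Step 1: The residual vanishes.** The variables $\Delta_i-\psi(X_i)$ are square integrable martingale differences. Summing separately over cells and applying Cauchy–Schwarz gives
$$\mathbb E\sup_w\Big\|\frac1n\sum_iw(X_i)(\Delta_i-\psi(X_i))\Big\|_{\mathcal H}=O\Big(n^{1/4}\sqrt{n^{1/4}/n}\Big)=o(1),$$
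where $w$ ranges over feasible weights. The same bound holds for $R_i-r(X_i)$.

Fix $\delta\in(0,1)$. Since the partitions generate the $\sigma$-algebra, there is a bounded $w\ge0$, constant on the cells of one of them, with
$$\zeta\big(|w-d\pi_e/d\zeta|\,(1+\|\psi\|_{\mathcal H})\big)<\delta.$$
By the ergodic theorem, its empirical normalization is eventually feasible and has limiting loss at most $\delta/(1-\delta)$. The minimal loss therefore tends to zero, and $\|\hat\mu_n(\psi)\|_{\mathcal H}\to0$ in probability.

**Step 2: A vanishing residual forces weak convergence.** Let $\mu_n$ be probability measures with $\|\mu_n(\psi)\|_{\mathcal H}\to0$. Then $\mu_n(D)\to0$. The space $\mathcal H_0$ is uniformly dense in the continuous functions vanishing at infinity (Sriperumbudur et al., 2011). So $\mu_n(K_ef-f)\to0$ for every such function $f$.

Let $\mu$ be a vague limit of a subsequence. For continuous, compactly supported $f\ge0$, the function $K_ef$ is continuous and nonnegative. Hence
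$$\mu(K_ef)\le\liminf_n\mu_n(K_ef)=\mu(f).$$
Thus $\mu K_e\le\mu$, and equality holds because the two finite measures have the same mass. By uniqueness, $\mu=p\,\pi_e$ for some $p\in[0,1]$.

Choose $\alpha>0$ with $D+\alpha\le0$ outside a compact set. The positive part of $D+\alpha$ is continuous and compactly supported, and its negative part is continuous. Therefore
$$\alpha=\lim_n\mu_n(D+\alpha)\le\mu(D+\alpha)=p\alpha.$$
So $p=1$, and $\mu_n$ converges weakly to $\pi_e$.

Applying Step 2 along almost surely convergent subsequences gives $\hat\mu_n(r)\to\rho(e)$ in probability. The reward noise vanishes by Step 1. ∎

## H Proof of Theorem 8: Concentrability cannot replace one-step coverage

The state space consists of a point $o$ and, for each $J\ge1$, two copies of $\mathbb T$: a *gate* $G_J$ and a *trap* $T_J$. The law $\zeta$ gives mass $\frac12$ to $o$ and uniform mass $2^{-J-2}$ to each of $G_J$ and $T_J$. The reward is the indicator of $o$.

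From $o$, the chain stays with probability $\frac12$ and enters $G_J$ with probability $2^{-J-1}$. Let $q_J=4^{-J}$. The remaining transitions depend on the block at $J$, with $m\xi$ read modulo one.

- *No block.* The gate is entered uniformly. Both $G_J$ and $T_J$ lead directly to $o$.
- *Block $(J,m)$.* The gate is entered uniformly on $\{m\xi\in[0,\frac12)\}$. These gate points lead to $o$, and the other gate points lead uniformly into $T_J$. Trap points in $\{m\xi\in[0,q_J)\}$ lead to $o$, and the other trap points lead uniformly into that set.
- *Decoy block.* All new phases are uniform. The gate leads to $o$ or $T_J$ with equal probabilities. The trap leads to $o$ with probability $q_J$ and otherwise back into $T_J$.

Every model satisfies $\zeta K\ll\zeta$.

In a hard model, every state reaches $o$ within three steps, so $K^3(x,\{o\})\ge\frac18$. A chain started at $o$ never enters a trap. Its invariant law has $\pi(o)=\frac23$ and $d\pi/d\zeta\le\frac83$.

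In a decoy, $K^3(x,\{o\})\ge q_J/8$, so the chain is again uniformly ergodic. Its stationary density is bounded, and
$$\pi(T_J)=\pi(o)\,2^{-J-2}/q_J=2^{J-2}\pi(o).$$
Its average reward is therefore at most $2^{2-J}$. This verifies condition 3 of Lemma 9.

A sampled transition touches a gate or trap of index at least $J$ with probability at most $2^{1-J}$. This gives condition 2 with $\lambda=\frac12$.

Finally, fix the components of the state space visited by each transition. The likelihood is a product of functions of distinct phases, bounded uniformly in $m$. Averaging the factors from block $(J,m)$ gives exactly the decoy transitions. Condition 1 follows from (10) as in Appendix E.3, and Lemma 9 completes the proof. ∎
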